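# Optimal Coresets for Longest Matchings, Tours and Trees in Geometric Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A composable $\epsilon$-coreset of a point set $P\subset\mathbb R^d$ is a weighted set that can replace $P$ inside any larger instance while changing the optimum by a factor of at most $1\pm\epsilon$. We determine the size of such coresets for maximum weighted matching (MaxWM) in every constant dimension $d\ge2$. Up to polylogarithmic factors it is $\epsilon^{-\alpha_d}$, where
$$\alpha_2=8/9,\qquad \alpha_3=6/5,\qquad \alpha_4=8/5,\qquad \alpha_d=(d-1)/2\ \text{ for } d\ge5 .$$
The same exponents are optimal for maximum travelling salesperson (MaxTSP) and maximum spanning tree (MaxST) on inputs of at least $\epsilon^{-(d+1)/2}$ points. They also give the deterministic space complexity of approximating the three optima in a stream of insertions.

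For MaxWM and MaxTSP we obtain coresets of optimal size in the presence of deletions as well. The exponent of $1/\epsilon$ in the space bound, which was $2d+4$ in the work of Frahling and Sohler, becomes the optimal $\alpha_d$ for $d=2$ and all $d\ge5$. It becomes $4/3$ for $d=3$ and $12/7$ for $d=4$.

**Keywords:** Streaming Algorithms, Computational Geometry, Coresets, Discrepancy

## 1. INTRODUCTION

An algorithm that reads a long stream of points has to compress what it has seen before it knows what comes next. A site in a distributed system has the same difficulty, since its summary will be merged with data that it never sees. In both cases the summary should behave like the original points in any company.

We consider dynamic geometric data streams [16], in which a set $P\subseteq\{1,\dots,\Delta\}^d$ of $n$ points is built by insertions and deletions. Frahling and Sohler [11] gave coresets in this model for clustering and for several maximization problems, among them MaxWM and MaxTSP. They move each point to a nearby representative, which roughly preserves the length of *every* matching. Their stated coreset size is $O(\epsilon^{-d}\log n)$.

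For that guarantee the exponent $d$ cannot be lowered. Suppose a fine grid in the unit cube is mapped to $k$ representatives, and match points that share a representative at random. This matching has expected length $\Omega(nk^{-1/d})$, and its image has length zero.

However, such a matching is far too short to matter in a maximization problem. We therefore ask how large a coreset must be if it only has to preserve the *longest* matching, tour or tree, whatever points are added later.

### 1.1 Related work

To our knowledge, the bounds of [11] are the best that have been stated for these problems in dynamic streams. For MaxCut, also treated in [11], Chen, Jiang and Krauthgamer removed the exponential dependence on $d$ from the estimation of the value [9]. Gao et al. studied dimension reduction for MaxWM, MaxTSP and MaxST [13], which does not reduce the number of points. Composable coresets were named by Indyk et al. [17]. The exponent $(d-1)/2$ is familiar from coresets for the diameter [2]. Afshani and Schwiegelshohn gave small coresets for the geometric median in constant dimension [1].

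We use several known ideas. Labelling edges by directions goes back to Serdyukov [23] and to Barvinok et al. [4]. Our nets follow Dudley [10] and Bronshtein [6]. Manole and Niles-Weed used the regularity of dual potentials to bound sampling errors in optimal transport [21]. Partial colouring is due to Beck [5]; see [20, 22] for its relatives in sparsification. Our minimax argument is modelled on the reweighting method of Chazelle and Welzl [8]. Indyk and Price applied sparse recovery to nested grids [18].

### 1.2 Our Contribution

Figure 1 lists the results.

| Exponent of $1/\epsilon$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Coreset size in [11] | 2 | 3 | 4 | $d$ |
| **Optimal size and insertion-only space, $\alpha_d$** | **8/9** | **6/5** | **8/5** | $(d-1)/2$ |
| Space with deletions in [11] | 8 | 10 | 12 | $2d+4$ |
| **Space with deletions here, $\beta_d$** | **8/9** | **4/3** | **12/7** | $(d-1)/2$ |

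*Figure 1: Polylogarithmic factors are omitted. For MaxTSP and MaxST we assume $n\ge\epsilon^{-(d+1)/2}$. The last row is for MaxWM and MaxTSP.*

A longest matching sees a point set only through convex functions whose slope has length 0 or 1. These functions have the entropy of convex functions of $d-1$ variables, which explains the exponent for $d\ge5$.

In lower dimensions one has to beat random sampling. Our main tool is Lemma 3.1. It shows that every point set, however irregular, carries one low-dimensional space of functions that approximates all convex Lipschitz functions at once. The matching lower bounds hide information in thin tubes for $d=3,4$ and in thin rectangles for $d=2$.

Our results concern size and space, where space means the bits kept between operations. We do not optimize time, and the streaming algorithms find their coresets by exhaustive search.

## 2. PRELIMINARIES

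Constants may depend on $d\ge2$. We write $\alpha=\alpha_d$ and assume that $\epsilon$ is sufficiently small. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$, or of $\log(\Delta/\epsilon)$ for streams. The ball of radius $r$ around $z$ is $B(z,r)$, and $B(r)=B(0,r)$.

Outside the streaming model point sets are multisets, and unions add multiplicities. For a function $f$ we put $f(P)=\sum_{p\in P}f(p)$. We let MaxWM, MaxTSP and MaxST denote the largest Euclidean length of a matching, a tour and a spanning tree.

**DEFINITION 2.1.** *Let $Opt$ be one of these objectives. A multiset $S$ with $|S|=|P|$ is a composable $\epsilon$-coreset of $P$ if every finite multiset $Q\subset\mathbb R^d$ satisfies*
$$|Opt(S\cup Q)-Opt(P\cup Q)|\le\epsilon\cdot Opt(P\cup Q).$$
*The size of $S$ is its number of distinct points.*

Let $Med(P)=\min_z\sum_{p\in P}|p-z|$, and let $c$ be the center of gravity of $P$. The triangle inequality and a random matching give, as in [11],
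$$Med(P)\le\sum_{p\in P}|p-c|\le\frac1n\sum_{p,q\in P}|p-q|\le2\min\{Med(P),\mathrm{MaxWM}(P)\}.\tag{1}$$

Let $\mathcal F$ be the class of convex functions on $\mathbb R^d$ that have, at every point $x$, a subgradient $u_x$ of length 0 or 1. These functions are 1-Lipschitz. The class contains the constants and the functions $|x-z|$. It is closed under finite maxima, addition of constants, rigid motions and the rescaling $f(rx)/r$.

For a finitely supported weight function $w$ of total weight zero, put
$$\|w\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\sum_xw(x)f(x)\Big|.$$

**DEFINITION 2.2.** *$S$ is an $\epsilon$-proxy of $P$ if $|S|=|P|$ and $\|P-S\|_{\mathcal F}\le\epsilon\cdot Med(P)$.*

**LEMMA 2.3.** *An $\epsilon$-proxy is a composable $2\epsilon$-coreset for MaxWM.*

**Proof:** Take a longest matching of $P\cup Q$. For each edge $\{a,b\}$ choose a unit vector $u$ with $\langle u,a-b\rangle=|a-b|$. Label $a$ with $u$ and $b$ with $-u$, and label unmatched points with $0$. The length of the matching is then $\sum_x\langle\mathrm{label}(x),x\rangle$.

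Let $u_i$ be the label of $p_i\in P$. Number the points $s_i$ of $S$ so that $\sum_i\langle u_i,s_i\rangle$ is maximal. By duality for the assignment problem there are numbers $h_i$ such that $f(x)=\max_i(\langle u_i,x\rangle-h_i)$ satisfies
$$\sum_i\langle u_i,s_i\rangle=f(S)+\sum_ih_i .$$
We have $f\in\mathcal F$ and $\sum_i\langle u_i,p_i\rangle\le f(P)+\sum_ih_i$.

Replace each $p_i$ by $s_i$, keeping the labels. The new matching has length at least $\sum_x\langle\mathrm{label}(x),x\rangle$, so
$$\mathrm{MaxWM}(S\cup Q)\ge\mathrm{MaxWM}(P\cup Q)-\|P-S\|_{\mathcal F}.$$
The same holds with $P$ and $S$ exchanged. Finally, $Med(P)\le2\,\mathrm{MaxWM}(P\cup Q)$ by (1). □

**LEMMA 2.4.** *Let $f$ be convex and 1-Lipschitz with subgradients $u_x$. Let $0<\eta\le1$, and put $D(x,x')=f(x)-f(x')-\langle u_{x'},x-x'\rangle$.*

*(a) $B(1)$ can be partitioned into $O(\eta^{-d/2})$ classes of diameter at most $\sqrt\eta$, within each of which $D\le\eta$.*

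*(b) If all $u_x$ have length 0 or 1, it can be partitioned into $O(\eta^{-(d-1)/2})$ classes within each of which $D\le\eta$.*

**Proof:** Write $u=u_x$ and $u'=u_{x'}$. We have $D\ge0$ and $D(x,x')+D(x',x)=\langle u-u',x-x'\rangle$.

(a) Map $x$ to $y=x+u\in B(2)$. Then $|y-y'|^2\ge|x-x'|^2+2\langle u-u',x-x'\rangle$. Partition $B(2)$ into sets of diameter at most $\sqrt\eta$ and take preimages.

(b) The points with $u_x=0$ form one class. Assume $f(0)=0$, and map every other $x$ to $y=x+tu$, where $t=3-f(x)\in[2,4]$. Along this ray $f$ grows at rate exactly 1. Hence $y$ lies on the boundary of the convex set $\{f\le3\}\cap B(5)$.

This boundary is the image of a sphere under the 1-Lipschitz nearest point map. So it splits into $O(\eta^{-(d-1)/2})$ sets of diameter at most $\sqrt\eta$. Their preimages are the required classes, because
$$\langle u-u',x-x'\rangle=\langle u-u',y-y'\rangle-\tfrac{t+t'}2|u-u'|^2\le\tfrac18|y-y'|^2.\qquad\square$$

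Let $\mathcal F_1=\{f\in\mathcal F:|f(0)|\le1\}$. Take one tangent plane from each class in (b), round its coefficients while keeping the length of its slope, and form the maximum. After a small vertical shift, if needed, this gives the following nets.

**COROLLARY 2.5.** *There is a set $\mathcal N_\eta\subset\mathcal F_1$, containing the constant 1, with $\log|\mathcal N_\eta|=O(\eta^{-(d-1)/2}\log(2/\eta))$, such that every $f\in\mathcal F_1$ is within $\eta$ of a member of $\mathcal N_\eta$ on $B(1)$.*

## 3. CORESETS FOR MAXIMUM MATCHING

We will repeatedly delete some points and double others. The points are chosen by a colouring that is almost orthogonal to a suitable subspace and behaves like a random colouring otherwise. We begin with the subspace. Functions are identified with their vectors of values on the point set.

**LEMMA 3.1.** *Let $X\subset B(1)$ have $N$ points, let $K\le N$ be a positive integer, and put $\tau=(K/N)^{2/d}$. There is an orthogonal projection $\Pi$ of $\mathbb R^X$ whose kernel contains the constants and has dimension $O(N/K)$, such that*
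$$\|\Pi(f-g)\|_2^2=O\big(\sqrt K\,N\tau\min\{\eta,\sqrt\tau\}\big)$$
*for all $\eta$ and all convex 1-Lipschitz $f,g$ with $|f-g|\le\eta$ on $X$.*

**Proof:** Call a partition $\mathcal P$ of $X$ *admissible* if it has at most $CN/K$ parts, each with at most $K$ points and diameter at most $\sqrt\tau$. Here $C$ is a large constant. With $c_V$ the center of gravity of a part $V$, define
$$J_{\mathcal P}(f)=\sum_{V\in\mathcal P}\sum_{x\in V}\big(f(x)-f(c_V)\big).$$

Every convex 1-Lipschitz $f$ has an admissible partition with $J_{\mathcal P}(f)\le N\tau$. To see this, apply Lemma 2.4(a) with parameter $\tau$ and cut the classes into pieces of at most $K$ points. If $\ell$ is the tangent plane at a point of $V$, then $f(c_V)\ge\ell(c_V)$. So $V$ contributes at most $\sum_{x\in V}(f-\ell)(x)\le|V|\tau$.

The functional $J_{\mathcal P}$ is linear in $f$, and there are finitely many partitions. The convex 1-Lipschitz functions with $f(0)=0$ form a compact convex set. By the minimax theorem there is therefore one distribution on admissible partitions such that
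$$\mathbf E\,J_{\mathcal P}(f)\le N\tau\quad\text{for all convex 1-Lipschitz } f.\tag{2}$$

Let $A_{\mathcal P}$ be the orthogonal projection onto the functions that are affine on each part, and let $r=(I-A_{\mathcal P})(f-g)$. On each part the Euclidean norm of $r$ is at most $\sqrt K\min\{\eta,2\sqrt\tau\}$. Hence the same bound holds for $\|r\|_\infty$.

Let $\ell_f$ agree on each part $V$ with a tangent plane of $f$ at $c_V$. Then $\|f-\ell_f\|_1=J_{\mathcal P}(f)$. Since $r$ is orthogonal to $\ell_f$ and $\ell_g$,
$$\|r\|_2^2=\langle r,(f-\ell_f)-(g-\ell_g)\rangle\le\sqrt K\min\{\eta,2\sqrt\tau\}\big(J_{\mathcal P}(f)+J_{\mathcal P}(g)\big).\tag{3}$$

The matrix $\bar A=\mathbf E\,A_{\mathcal P}$ has eigenvalues in $[0,1]$, has trace $O(N/K)$ and fixes the constants. Let the kernel of $\Pi$ be spanned by the eigenvectors with eigenvalue above $1/2$. This kernel has dimension $O(N/K)$, and $\Pi\preceq2(I-\bar A)$. Thus $\|\Pi(f-g)\|_2^2\le2\,\mathbf E\|r\|_2^2$, and (2) and (3) finish the proof. □

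**LEMMA 3.2.** *Let $X\subset B(1)$ have $N$ points, where $N$ exceeds a suitable constant. There is $\chi\in\{-1,0,1\}^X$ with sum zero, at least $N/10$ nonzero entries and $\|\chi\|_{\mathcal F}\le N^{1-1/\alpha}\log^{O(1)}N$.*

**Proof:** In this proof $\tilde O$ hides powers of $\log N$. Apply Lemma 3.1 with $K=\lceil C'\log N\rceil$ for a large constant $C'$. Then $\tau=\tilde O(N^{-2/d})$. Let $\sigma\in\{\pm1\}^X$ be uniformly random.

For $f\in\mathcal F$ with $f(0)=0$, let $f_0=0$. For $1\le j\le L=\lceil\alpha^{-1}\log_2N\rceil$, let $f_j\in\mathcal N_{2^{-j}}$ approximate $f$. At scale $\eta=2^{-j}$ the difference $h=f_j-f_{j-1}$ is bounded by $3\eta$, and there are $2^{\tilde O(\eta^{-(d-1)/2})}$ possibilities for it.

By Hoeffding's inequality and a union bound, with probability at least $1/2$ all these differences satisfy
$$|\langle\sigma,\Pi h\rangle|=\tilde O\Big(\sqrt N\,\eta^{-(d-1)/4}\min\{\eta,\ \sqrt{\tau\eta},\ \tau^{3/4}\}\Big).$$
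We bound the minimum by a weighted geometric mean.

- For $d=2$ it is at most $\eta^{1/4}\tau^{5/8}$, which gives $\tilde O(N^{1-9/8})$.
- For $d=3,4$ it is at most $\eta^{(d-1)/4}\tau^{(5-d)/4}$, which gives $\tilde O(N^{1-5/(2d)})$.
- For $d\ge5$ it is at most $\eta$, and $\eta\ge N^{-1/\alpha}/2$ gives $\tilde O(N^{1-2/(d-1)})$.

Moreover, $|\langle\sigma,\Pi(f-f_L)\rangle|\le N^{1-1/\alpha}$. So at least $2^{N-1}$ sign vectors satisfy $\|\Pi\sigma\|_{\mathcal F}=\tilde O(N^{1-1/\alpha})$.

The vectors $(I-\Pi)\sigma$ lie in a ball of radius $\sqrt N$ and dimension $O(N/K)$. Cut this ball into $N^{O(N/K)}\le2^{N/4}$ pieces of diameter at most $N^{-2}$. One piece receives at least $2^{N/2}$ of our sign vectors. A Hamming ball of radius $N/10$ has fewer elements, so two of them, $\sigma$ and $\sigma'$, differ in more than $N/10$ places.

Put $\chi=(\sigma-\sigma')/2$. Then $\|(I-\Pi)\chi\|_1\le N^{-3/2}$. Since $\Pi\chi$ has sum zero, the integer $\sum_x\chi(x)$ is zero. The bound on $\|\chi\|_{\mathcal F}$ follows from the triangle inequality. □

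### 3.1 Size of the Coreset

**LEMMA 3.3.** *For every multiset $P$ of $n$ points in $B(1)$ there is a multiset $S$ of $n$ points, supported on $\tilde O(\epsilon^{-\alpha})$ points of $P$, with $\|P-S\|_{\mathcal F}\le\epsilon n$.*

**Proof:** Fix a threshold $N_0$, and declare all of $P$ active. We work in phases $j=0,\dots,\lfloor\log_2n\rfloor$. At the start of phase $j$ all active multiplicities are multiples of $2^j$.

Let $X$ be the set of points whose active multiplicity is an odd multiple of $2^j$. While $|X|>N_0$, add $2^j\chi$ to the multiplicities, with $\chi$ from Lemma 3.2. This keeps them nonnegative, preserves their sum and shrinks $X$ by at least a tenth. Once $|X|\le N_0$, move $2^j$ copies of each point of $X$ to $S$ and end the phase.

After the last phase nothing is active, and $S$ has size $O(N_0\log n)$. There were $O(\log^2n)$ colouring steps. Since $2^j|X|\le n$, each caused an error of at most $nN_0^{-1/\alpha}\log^{O(1)}n$. So some $N_0=\tilde O(\epsilon^{-\alpha})$ suffices. □

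**THEOREM 1.** *Every multiset $P$ of $n$ points in $\mathbb R^d$ has an $\epsilon$-proxy supported on $\tilde O(\epsilon^{-\alpha_d})$ of its points. In particular, it has a composable $\epsilon$-coreset for MaxWM of size $\tilde O(\epsilon^{-\alpha_d})$.*

**Proof:** Let $r=Med(P)/n$, which we may assume to be positive. The spheres of radius $2^ir$, $i\ge0$, around an optimal median split $P$ into $O(\log n)$ parts $P_i$. They satisfy $\sum_i|P_i|2^ir\le3Med(P)$. Apply Lemma 3.3 with $\epsilon/3$ to each rescaled part, and then use Lemma 2.3. □

### 3.2 Insertions

Proxies can be merged, because $Med(P\cup P')\ge Med(P)+Med(P')$ shows that a union of $\epsilon$-proxies is an $\epsilon$-proxy of the union. They can also be compressed again. Indeed $|Med(S)-Med(P)|\le\|P-S\|_{\mathcal F}$, so an $\epsilon'$-proxy of an $\epsilon$-proxy is an $(\epsilon+\epsilon'+\epsilon\epsilon')$-proxy.

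**THEOREM 2.** *In a stream of insertions, an $\epsilon$-proxy can be maintained deterministically with $\tilde O(\epsilon^{-\alpha_d})$ bits.*

**Proof:** We use merge-and-reduce, as in [15]. For each $j$ we keep at most one proxy of a block of $2^j$ points. Two proxies with the same $j$ are merged and then compressed by Theorem 1 with accuracy $\Theta(\epsilon/\log\Delta)$.

The compressed set can be found by trying all candidates. For a weight function on $k$ points, the supremum defining $\|\cdot\|_{\mathcal F}$ can be restricted to maxima of $k$ affine functions, so it can be evaluated to any desired precision. Each point takes part in $O(\log\Delta)$ compressions, and the total error is at most $\epsilon\cdot Med(P)$. □

### 3.3 Deletions

The subspace of Lemma 3.1 depends on the final point set, so we cannot use it while points may still disappear. We instead estimate all sums $f(P)$ with the help of fixed grids. Afterwards we search for a small multiset that has nearly the same sums.

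Put $N=\lceil\epsilon^{-\beta_d}\rceil$. "With high probability" means with failure probability at most $(\epsilon/\Delta)^C$, for a constant $C$ of our choice. We use two known structures that support insertions and deletions.

- *Sampling* [19]. With $\tilde O(1)$ bits one can, with high probability, return a uniformly random element of the current set.
- *Sparse recovery* [7, 14]. Let $v$ have dimension $\mathrm{poly}(\Delta/\epsilon)$ and entries of $O(\log(\Delta/\epsilon))$ bits. Let $tail(v)$ be its $\ell_1$-norm after the $N$ largest entries are removed. With $\tilde O(N)$ bits one can, with high probability, return $v'$ with $\|v-v'\|_2=O(tail(v)/\sqrt N)$.

The next lemma combines sparse recovery with the sketch of [3], in the manner of [12].

**LEMMA 3.4.** *With $\tilde O(N)$ bits one can maintain an estimator of $\langle a,v\rangle$ that is linear in $a$ and has the following property. For any fixed family of at most $2^H$ vectors $a$, where $1\le H=\tilde O(N)$, with high probability all errors are $\tilde O(\sqrt H\,\|a\|_2\,tail(v)/N)$.*

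**Proof:** Besides the recovery structure we store $Gv$. Here $G$ is an independent sign matrix with $N'$ rows and $2N'$-wise independent entries, and $N'\ge N$ is a sufficiently large number in $\tilde O(N)$. With $e=v-v'$, the estimate is $\langle a,v'\rangle+\langle Ga,Ge\rangle/N'$.

For fully independent signs, the second term is an average of $N'$ independent variables with mean $\langle a,e\rangle$ and subexponential norm $O(\|a\|_2\|e\|_2)$. By Bernstein's inequality, for even $q\le N'$ its deviation has $L_q$-norm $O(\sqrt{q/N'}\,\|a\|_2\|e\|_2)$. Limited independence does not change this moment. Now apply Markov's inequality with $q=\Theta(H+\log(\Delta/\epsilon))$ and take a union bound. □

**The data structure.** Let $\mathcal G^{(i)}$ be nested grids of side length $2^i$, for $\log_2\epsilon-O(1)\le i\le\lceil\log_2\Delta\rceil$; finer grids of the same family are used below. Colour each cell by its index vector modulo 6. Put
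$$s_*=\epsilon\ \ (d=2),\qquad s_*=\epsilon^{4/(d+3)}\ \ (d=3,4),\qquad s_*=1\ \ (d\ge5),$$
and $J=\lceil\log_2(1/s_*)\rceil$. For $d=3,4$ we have $N=\Theta(s_*^{1-d})$.

For each level $i$ and each colour, let $P'$ be the points of $P$ in cells of that colour. We maintain $|P'|$ and $N$ independent samples from $P'$. For $j=0,\dots,J$ we also maintain the sketch of Lemma 3.4 for a vector $v_j$. For each cell of $\mathcal G^{(i-j)}$, this vector lists the number of points of $P'$ in the cell and the sum of their offsets from its lowest corner, in units of its side length.

Finally, we maintain $n$ and the center of gravity $c$ of $P$. The total space is $\tilde O(N)$.

**Ring cells.** Assume $n\ge2$, so that $\Phi=\sum_p|p-c|\ge1$. Let $Z_i$ be the block of $3^d$ cells of $\mathcal G^{(i)}$ centered at the cell of $c$. The cells of $\mathcal G^{(i)}$ in $Z_{i+1}\setminus Z_i$ are the *ring cells* of level $i$. There are $\tilde O(1)$ ring cells in total. They cover $P$, except for at most one point within distance $\epsilon$ of $c$.

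Fix a ring cell $R$ of level $i$, let $P'$ belong to its colour, and put $m=\Phi/2^i$. The $6^d$ cells of $\mathcal G^{(i)}$ in $Z_{i+1}$ have distinct colours. Hence $P'$ avoids $Z_i$, and $|P'|\le m$. Writing $s=2^{-j}$ and $\delta=N^{-1/d}$, we also have
$$tail(v_j)=O(m\min\{1,\delta/s\}).\tag{4}$$
This holds because every point outside the $\lfloor N/(d+1)\rfloor$ cells of $\mathcal G^{(i-j)}$ nearest to $c$ contributes $\Omega(2^is/\delta)$ to $\Phi$.

Move $c$ to the origin and shrink by the factor $6\sqrt d\,2^i$, so that $R\subset B(1)$. The grid $\mathcal G^{(i-j)}$ cuts $R$ into subcubes. On each subcube let $A_jf$ be the affine interpolant of $f$ at the lowest corner and its $d$ neighbouring corners. Let $A_jf=0$ outside $R$, and let $A_{-1}f=0$. Then
$$((A_j-A_{j-1})f)(P')=\langle a_j(f),v_j\rangle,$$
where $a_j$ is linear. The entries of $a_j(f)$ for a subcube are at most a constant times the maximum of $|(A_j-A_{j-1})f|$ on that subcube.

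**CLAIM 3.5.** *If $f,g$ are convex and 1-Lipschitz and $|f-g|\le\eta=O(1)$ on $B(1)$, then $\|a_j(f-g)\|_2^2=O(\min\{\eta,s\}\,s^{2-d})$.*

**Proof:** The case $j=0$ is clear. Interpolation is a bounded operator that reproduces affine functions. So for $j\ge1$ all entries are $O(\min\{\eta,s\})$, and it remains to show $\|a_j(f)\|_1=O(s^{2-d})$.

Consider a subcube of the previous level, with center $q$ and side $t=\Theta(s)$. Let $\ell$ be a tangent plane of $f$ at $q$. The subcube lies in the convex hull of the points $q\pm dte_k$, and $f-\ell$ is convex and nonnegative. Therefore, on the subcube,
$$0\le f-\ell\le\sum_{k=1}^d\big(f(q+dte_k)-2f(q)+f(q-dte_k)\big).$$
Up to a constant, this bounds the entries of $a_j(f)$ for its children. Along a row of subcubes in direction $e_k$, the $k$-th term telescopes to $O(s)$. There are $O(s^{1-d})$ rows. □

**LEMMA 3.6.** *With high probability the data structure estimates $f(P\cap R)$ within $\tilde O(\epsilon m)$, simultaneously for all $f\in\mathcal F_1$.*

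**Proof:** Let $L=\lceil\log_2(1/\epsilon)\rceil\ge J$. Let $f_k\in\mathcal N_{2^{-k}}$ approximate $f$ for $0\le k\le L$, and let $f_{-1}=0$. It suffices to estimate
$$f_L(P\cap R)=\sum_{j=0}^J\sum_{k=0}^J\langle a_j(f_k-f_{k-1}),v_j\rangle+(f_L-A_Jf_J)(P\cap R).$$
Write $\eta=2^{-k}$. There are $2^{\tilde O(\eta^{-(d-1)/2})}$ possible pairs $(f_k,f_{k-1})$, and $\eta^{-(d-1)/2}=O(N)$.

We estimate the double sum with the sketches. By Lemma 3.4, Claim 3.5 and (4), the error of each term is
$$\tilde O\Big(\frac mN\,\eta^{-(d-1)/4}\min\{\eta,s\}^{1/2}s^{1-d/2}\min\{1,\delta/s\}\Big),\qquad \eta,s\in[s_*/2,1].$$
For $d=2$ we use $\min\{\eta,s\}\le\sqrt{\eta s}$ and get $\tilde O(m\delta^{1/4}/N)=\tilde O(mN^{-9/8})$. For $d=3,4$ we use $\min\{\eta,s\}\le s$ and get $\tilde O(ms_*^{(d+3)/4})$. For $d\ge5$ we get $\tilde O(m/N)$. All three bounds are $\tilde O(\epsilon m)$.

We estimate the last term with the samples from $P'$, counting samples outside $R$ as zero. Write
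$$f_L-A_Jf_J=(f_J-A_Jf_J)+\sum_{J<k\le L}(f_k-f_{k-1}).$$
The summand of index $k\ge J$ is $O(\eta)$ on $R$. Hoeffding's inequality and a union bound give it an error of $\tilde O(m\,\eta^{(5-d)/4}/\sqrt N)$, where $\epsilon/2\le\eta\le s_*$. This bound is largest at the upper end of the range if $d\le4$, and at the lower end if $d\ge5$. In each case it is $\tilde O(\epsilon m)$. □

**THEOREM 3.** *There is an algorithm for dynamic geometric data streams that uses $\tilde O(\epsilon^{-\beta_d})$ bits and, with probability at least $2/3$, returns an $\epsilon$-proxy of $P$ of size $\tilde O(\epsilon^{-\alpha_d})$.*

**Proof:** For each ring cell $R$, consider all multisets of at most $n$ points of $R\cap\{1,\dots,\Delta\}^d$ that obey the size bound of Lemma 3.3. Choose the one, $S_R$, whose sums deviate least from the estimates of Lemma 3.6, in the worst case over $\mathcal N_\epsilon$.

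By Lemma 3.3 this deviation is $\tilde O(\epsilon m)$. The net contains the constant 1, so $|S_R|=|P\cap R|\pm\tilde O(\epsilon m)$, and the guarantee extends from the net to $\mathcal F_1$. We now undo the scaling. For some $\gamma=\tilde O(\epsilon)$ and all $f\in\mathcal F$ with $f(c)=0$,
$$|f(S_R)-f(P\cap R)|\le\gamma\Phi,\qquad\big||S_R|-|P\cap R|\big|\le\gamma\Phi/2^i .$$

Let $S$ be the union of the $S_R$. If $|S|<n$, add copies of $c$, which does not change $f(S)$. If $|S|>n$, delete the surplus, starting at the lowest level. The levels from $i$ upwards hold at most $n+O(\gamma\Phi/2^i)$ points. So $O(\gamma\Phi/2^i)$ points are deleted at level $i$, and each has $|f|=O(2^i)$.

Summing over the levels, and adding $\epsilon$ for the uncovered point, gives $\|P-S\|_{\mathcal F}=\tilde O(\epsilon)\Phi$. By (1) we have $\Phi\le2Med(P)$. It remains to decrease $\epsilon$ by a polylogarithmic factor. □

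## 4. OTHER PROBLEMS

Fix a set $U$ of $k=O(\epsilon^{-(d-1)/2})$ unit vectors such that every vector $v$ has some $u\in U$ with $\langle u,v\rangle\ge(1-\epsilon)|v|$. In this section $X$ is a multiset of $n\ge\epsilon^{-(d+1)/2}$ points, so $k=O(\epsilon n)$.

### 4.1 Maximum Travelling Salesperson

The following fact is due to Serdyukov [23]. We include a short proof.

**LEMMA 4.1.** $\mathrm{MaxTSP}(X)=(2\pm O(\epsilon))\,\mathrm{MaxWM}(X)$.

**Proof:** A tour without its shortest edge is a union of two matchings. This gives the upper bound.

For the lower bound take a longest matching with $\lfloor n/2\rfloor$ edges. Set aside its $k$ shortest edges, which carry an $O(\epsilon)$ fraction of its length. Group the other edges $(a_j,b_j)$ by the vector $u\in U$ that serves $b_j-a_j$. In each group the cycle $a_1b_1a_2b_2\dots$ has length at least $2\sum_j\langle u,b_j-a_j\rangle\ge2(1-\epsilon)\sum_j|b_j-a_j|$.

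Give each cycle its own reserved edge $ww'$, and replace one cycle edge $xy$ by $wx$ and $yw'$. This produces a path and loses at most $|w-w'|$. Join the paths and the remaining points arbitrarily. □

### 4.2 Maximum Spanning Tree

Here a single point can matter, since moving the center of a star changes $n-1$ edges. (This case is not covered by the movement argument in [11, Section 6.2].) We therefore keep extreme points exactly.

For a compact set $Y$ let $\mathrm{far}_Y(x)=\max_{y\in Y}|x-y|$. This function is in $\mathcal F$. Let $E(X)$ contain one minimizer of $\langle u,\cdot\rangle$ over $X$ for each $u\in U$. Then $\mathrm{far}_{E(X)}\ge(1-\epsilon)\,\mathrm{far}_X$ everywhere.

**LEMMA 4.2.** $\mathrm{MaxST}(X)=(1\pm O(\epsilon))\,\mathrm{far}_X(X)$.

**Proof:** For the upper bound, root the tree and charge each edge to its child. For the lower bound, span $E(X)$ arbitrarily and attach every other point to its farthest point in $E(X)$. On $X$ the values of $\mathrm{far}_X$ lie between half the diameter and the diameter. So the points of $E(X)$ account for only an $O(k/n)$ fraction of $\mathrm{far}_X(X)$. □

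**THEOREM 4.** *Let $|P|\ge\epsilon^{-(d+1)/2}$. Then $P$ has composable $\epsilon$-coresets of size $\tilde O(\epsilon^{-\alpha_d})$ for MaxTSP and MaxST. They can be maintained deterministically under insertions with $\tilde O(\epsilon^{-\alpha_d})$ bits. For MaxTSP, such a coreset can be obtained from a dynamic stream with $\tilde O(\epsilon^{-\beta_d})$ bits and probability at least $2/3$.*

**Proof:** By Lemmas 2.3 and 4.1, every $\epsilon$-proxy is a composable $O(\epsilon)$-coreset for MaxTSP. So Theorems 1–3 apply.

For MaxST, let $S$ consist of $E(P)$ and a proxy of the remaining points from Theorem 1. In a stream we keep the extreme points in the same way at every compression. For any $Q$ put $f=\mathrm{far}_{P\cup Q}$. Since $S$ is supported on $P$ and contains the extreme points, $(1-\epsilon)f\le\mathrm{far}_{S\cup Q}\le f$. Also $|f(S)-f(P)|\le\epsilon Med(P)\le\epsilon f(P)$. Now apply Lemma 4.2 to $P\cup Q$ and to $S\cup Q$. □

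## 5. LOWER BOUNDS

We construct many point sets such that any two can be told apart by adding points. The first step is a packing lemma.

**LEMMA 5.1.** *Let $g,g'$ be independent copies of a random vector in $\mathbb R_{\ge0}^N$. Suppose that $\|g\|_2\le\lambda$ always, that $\mathbf E\|g\|_2^2\ge a\lambda^2$ for a constant $a>0$, and that $\mathbf E\langle g,g'\rangle^2\le\lambda^4/r$. Then there are $\Omega(1)\cdot2^{\Omega(r)}$ sign vectors, any two of which satisfy $\mathbf E|\langle\sigma-\sigma',g\rangle|\ge a\lambda/16$.*

**Proof:** Assume $\lambda=1$ and define $v_\sigma=\mathbf E_g[\sin(\langle\sigma,g\rangle)\,g]$. For uniformly random $\sigma$,
$$\mathbf E_\sigma[\langle\sigma,g\rangle\sin\langle\sigma,g\rangle]=\sum_xg_x\sin g_x\prod_{y\ne x}\cos g_y\ge\tfrac14\|g\|_2^2,$$
where we used $\cos t\ge e^{-t^2}$ and $\sin t\ge0.8t$ on $[0,1]$. So $\langle\sigma,v_\sigma\rangle$ has mean at least $a/4$ and second moment at most 1. By Cauchy–Schwarz it is at least $a/8$ with probability at least $a^2/64$.

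Next, a telescoping of the products gives
$$\mathbf E_\sigma[\sin\langle\sigma,g\rangle\sin\langle\sigma,g'\rangle]=\tfrac12\Big(\prod_x\cos(g_x-g'_x)-\prod_x\cos(g_x+g'_x)\Big)\le\langle g,g'\rangle .$$
Hence $\mathbf E_\sigma\|v_\sigma\|_2^2\le1/r$.

Call $\sigma$ *good* if $\langle\sigma,v_\sigma\rangle\ge a/8$ and $\|v_\sigma\|_2^2\le128/(a^2r)$. At least an $a^2/128$ fraction of all sign vectors is good. Repeatedly pick a remaining good $\sigma$ and discard all $\sigma'$ with $\langle\sigma',v_\sigma\rangle\ge a/16$. By Hoeffding's inequality, each step discards a $2^{-\Omega(r)}$ fraction of all sign vectors. If $\sigma'$ is picked after $\sigma$, then
$$\mathbf E|\langle\sigma-\sigma',g\rangle|\ge\langle\sigma-\sigma',v_\sigma\rangle\ge a/16.\qquad\square$$

Call a compact set *remote* if it lies in a ball of radius 3 whose center has norm between 98 and 102.

**LEMMA 5.2.** *There are $2^{\Omega(\epsilon^{-\alpha}/\log(1/\epsilon))}$ subsets of $B(1)$, all of the same cardinality $n=O(\epsilon^{-\alpha})$, such that any two of them satisfy $|\mathrm{far}_Y(P)-\mathrm{far}_Y(P')|\ge\epsilon n$ for some remote $Y$.*

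**Proof:** Let $\theta$ be small, $\eta=\theta^2$ and $z=100e_1+e_2$. Choose $M=\Theta(\theta^{1-d})$ points $p_i\in B(1/2)$ in the hyperplane $x_2=0$ whose directions $u_i=(p_i-z)/|p_i-z|$ are $4\theta$-separated. Put
$$f_1(x)=|x-z|+1,\qquad b_i(x)=\max\{0,\ |x-z+(1+\eta)u_i|-f_1(x)\}.$$

For $x\in B(3)$ write $x-z=rv$ with $|v|=1$. The identity
$$(r+1+\eta)^2-|rv+(1+\eta)u_i|^2=r(1+\eta)|v-u_i|^2$$
gives $b_i(x)=\max\{0,\eta-\kappa|v-u_i|^2\}$ for some $\kappa\in[1/4,1]$. Thus $0\le b_i\le\eta$. Moreover, $b_i=0$ if $|v-u_i|\ge2\theta$, and $b_i\ge3\eta/4$ if $|v-u_i|\le\theta/2$.

In particular, the $b_i$ are nonzero on disjoint sets. For every index set $I$ we therefore have, on $B(3)$,
$$f_1+\sum_{i\in I}b_i=\mathrm{far}_{Y_I},\qquad Y_I=B(z,1)\cup\{z-(1+\eta)u_i:i\in I\}.\tag{5}$$

*The case $d\ge5$.* Take $2^{\Omega(M)}$ subsets of $\{p_1,\dots,p_M\}$ of equal cardinality, any two of which differ in $\Omega(M)$ points. We have $b_i(p_i)=\eta$. If $I$ indexes $P\setminus P'$, then by (5) either $Y_I$ or $Y_\emptyset$ separates $P$ from $P'$ by $\Omega(\eta M)$. Choose $\eta=\Theta(\epsilon)$.

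For $d\le4$ we construct functions $g_1,\dots,g_M$ and numbers $\delta\le\ell$ with the following properties on $B(3)$.

1. Every sum $\sum_{i\in I}g_i$ is a signed sum of at most four functions $\mathrm{far}_Y$ with $Y\subset B(100e_1,3)$.
2. We have $0\le g_i\le\eta$, and $g_i$ vanishes outside a cylinder of radius $O(\delta)$ and length $O(\ell)$.
3. We have $\int_{B(1)}g_i^2=\Omega(\eta^2\delta^{d-1}\ell)$.

*Tubes for $d=3,4$.* Take $g_i=b_i$, $\delta=\theta$ and $\ell=1$. The three properties follow from the description of $b_i$ above.

*Rectangles for $d=2$.* Let $z'=100e_1-e_2$ and $f_2(x)=|x-z'|+1$. Take $\delta=\eta$, $\ell=\theta$ and
$$g_i=\big[\max\{f_1+b_i,f_2\}-\max\{f_1,f_2\}\big]-\big[\max\{f_1+b_i,f_2+\eta\}-\max\{f_1,f_2+\eta\}\big].$$
By disjointness, summing over $I$ just replaces $b_i$ by $\sum_{i\in I}b_i$. The functions $f_2$ and $f_2+\eta$ are the farthest distances to $B(z',1)$ and $B(z',1+\eta)$. Together with (5) this gives property 1.

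Both brackets lie in $[0,b_i]$, and the first is at least the second. They agree unless $|f_1-f_2|<\eta$. Since $f_1-f_2=-4x_2/(|x-z|+|x-z'|)$, the function $g_i$ vanishes outside an $O(\theta)\times O(\eta)$ rectangle around $p_i$. This is property 2.

Finally, $g_i\ge\eta/2$ wherever $|v-u_i|\le\theta/2$ and $-\eta/4\le f_1-f_2\le0$. This region has area $\Omega(\theta\eta)$ inside $B(1)$, which gives property 3.

*The point sets.* Let $X=\delta\mathbb Z^d\cap B(1)$ and $N=|X|=\Theta(\delta^{-d})$. Let $T$ be a uniformly random rotation followed by a translation that is uniform in $B(2)$. For a uniformly random index $i$, define $g=(g_i(Tx))_{x\in X}$.

A cylinder as in property 2 contains $O(\ell/\delta)$ points of $TX$. So $\|g\|_2\le\lambda$ for some $\lambda=\Theta(\eta\sqrt{\ell/\delta})$. Each $Tx$ has constant density on $B(1)$, so property 3 gives $\mathbf E\|g\|_2^2=\Omega(\lambda^2)$.

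For $Tx$ and $Ty$ to lie in the cylinder, the rotation must align $x-y$ with its axis up to distance $O(\delta)$. The translation must then put $Tx$ into the cylinder. Hence
$$\mathbf E[g_xg_y]=O\big(\eta^2\delta^{d-1}\ell\cdot\min\{1,\delta/|x-y|\}^{d-1}\big).$$
Summing over shells of radius $k\delta$ around each $x$, we obtain
$$\mathbf E\langle g,g'\rangle^2=\sum_{x,y}(\mathbf E[g_xg_y])^2=O\Big(\frac{\lambda^4}N\sum_{k=1}^{O(1/\delta)}k^{1-d}\Big)=O\Big(\frac{\lambda^4\log N}N\Big).$$

Lemma 5.1 now yields $2^{\Omega(N/\log N)}$ sign vectors. At the cost of a factor $N+1$ we may assume that the sets $P_\sigma=\{x:\sigma_x=1\}$ have equal cardinality.

For two of these vectors, some $T$ satisfies $\sum_i|\langle\sigma-\sigma',g_i\circ T\rangle|=\Omega(M\lambda)$. Let $I$ index the terms of the dominant sign. By property 1, some remote set $T^{-1}Y$ separates $P_\sigma$ from $P_{\sigma'}$ by $\Omega(M\lambda)$.

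For $d=3,4$ we have $M\lambda/N=\Theta(\theta^{5/2})$ and $N=\Theta(\theta^{-d})$. For $d=2$ we have $M\lambda/N=\Theta(\theta^{9/2})$ and $N=\Theta(\theta^{-4})$. Choose $\theta$ so that $M\lambda/N$ is a large constant times $\epsilon$. Then $N=\Theta(\epsilon^{-\alpha})$ in both cases. □

**THEOREM 5.** *The following holds for each of MaxWM, MaxTSP and MaxST, already on inputs with between $\epsilon^{-(d+1)/2}$ and $\mathrm{poly}(1/\epsilon)$ points.*

*(a) Composable $\epsilon$-coresets need size $\Omega(\epsilon^{-\alpha_d}/\log^2(1/\epsilon))$ in the worst case, even if they may use arbitrary points of $\mathbb R^d$.*

*(b) Let $\Delta\ge\epsilon^{-C}$ for a suitable constant $C$. On streams of insertions, every deterministic algorithm that approximates the optimum within $1\pm\epsilon$ needs $\Omega(\epsilon^{-\alpha_d}/\log(1/\epsilon))$ bits. So does every randomized algorithm that returns a composable $\epsilon$-coreset with probability $2/3$.*

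**Proof:** Apply Lemma 5.2 with $C_1\epsilon$ in place of $\epsilon$, for a large constant $C_1$. The constants in the error terms $O(\epsilon n)$ below do not depend on $C_1$. Repeat each point $\lceil\epsilon^{-d-1}\rceil$ times, and let $n$ be the new cardinality. Consider two members of the family with $\mathrm{far}_Y(P)-\mathrm{far}_Y(P')\ge C_1\epsilon n$.

For MaxWM, let $Q$ contain a farthest point of $Y$ for each point of $P$. Then $\mathrm{MaxWM}(P\cup Q)\ge\mathrm{far}_Y(P)$. A longest perfect matching of $P'\cup Q$ has only edges between $P'$ and $Q$, since an edge inside $P'$ and an edge inside $Q$ could be exchanged for two longer ones. Hence $\mathrm{MaxWM}(P'\cup Q)\le\mathrm{far}_Y(P')$. By Lemma 4.1 the same $Q$ also separates the values of MaxTSP.

For MaxST, let $Q$ be an $\epsilon$-net of $Y$ with $O(\epsilon^{-d})=O(\epsilon n)$ points. Lemma 4.2 gives $\mathrm{MaxST}(P\cup Q)=\mathrm{far}_Y(P)\pm O(\epsilon n)$, and likewise for $P'$.

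So for each problem and each pair $P,P'$ there is a multiset $Q$ of at most $n$ points such that the two optima are $O(n)$ and differ by at least $(C_1-O(1))\epsilon n$.

(a) Let $S$ be a coreset of size $k$ for a member $P$. Adding $n$ copies of the origin shows that $S\subset B(O(n))$. Round the coordinates of $S$ to multiples of $\epsilon$. This changes each edge by $O(\epsilon)$ and each of the optima above by $O(\epsilon n)$. The rounded coreset therefore still determines $P$. It is described by $O(k\log(1/\epsilon))$ bits, and the bound follows.

(b) Move all points by at most $\epsilon$ to distinct points of a grid with spacing $\mathrm{poly}(\epsilon)$, and rescale. Before rescaling, this changes the optima by $O(\epsilon n)$. A deterministic algorithm must reach different memory states on different members, because the stream may continue with $Q$. A correct coreset also determines the member. For a randomized algorithm we fix the random bits so that it succeeds on two thirds of the family, and these members must then lead to different states. □

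## 6. CONCLUSIONS

We have determined, up to polylogarithmic factors, the size of composable coresets for longest matchings, tours and trees in every constant dimension $d\ge2$. For matchings and tours we have also determined the space needed to obtain them from a dynamic stream, except in dimensions 3 and 4. There the exponent lies in $[6/5,4/3]$ and $[8/5,12/7]$, respectively.

Two further questions remain. Can the same space bounds be achieved with polynomial extraction time? And can a randomized algorithm that reports only the optimal value, to which Theorem 5 does not apply, use less space?
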